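# The Difference of Two Maximal Monotone Graphs Is a Domain

Claude

*Autonomous unpublished manuscript*

Let $S$ and $T$ be maximal monotone operators on a reflexive Banach space. Zălinescu [11, Th. 3] proved that $\operatorname{gph}S-\operatorname{gph}(-T)$ and its convex hull have the same relative algebraic interior when their affine hull is closed, and he described this interior by means of convex representatives of $S$ and $T$. Yao [10] removed a nonemptiness assumption from that description. Their arguments rest on Fenchel duality under a condition of Attouch–Brezis type. We prove both results at once, using only the separation theorem and the uniform boundedness principle. The point is that, by the parallelogram law, $\operatorname{gph}S-\operatorname{gph}(-T)$ is the domain of a single maximal monotone operator.

In what follows $E$ is a real Banach space and $X$ is a real reflexive Banach space. The affine hull, convex hull, closed convex hull and closure of $A\subset E$ are written $\operatorname{aff}A$, $\operatorname{co}A$, $\overline{\operatorname{co}}\,A$ and $\operatorname{cl}A$. A point $a\in A$ belongs to ${}^{ic}A$ if $\operatorname{aff}A$ is closed and, for each $v\in\operatorname{aff}A-a$, one has $a+tv\in A$ for all small $t>0$. On any product $E\times E^*$ we put $c(z,z^*):=\langle z,z^*\rangle$. For a function $g$ on this product we put $\operatorname{dom}g:=\{g<+\infty\}$ and $\widehat g(z,z^*):=g(z,-z^*)$.

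We need a few standard facts from [3], and we include their proofs. The Fitzpatrick function of $M:E\rightrightarrows E^*$ is given at $w=(u,u^*)$ by

$$\varphi_M(w):=\sup_{(z,z^*)\in\operatorname{gph}M}\big(\langle u,z^*\rangle+\langle z,u^*\rangle-\langle z,z^*\rangle\big)=c(w)-\inf_{m\in\operatorname{gph}M}c(w-m).\tag{1}$$

The first expression shows that $\varphi_M$ is convex and lower semicontinuous (lsc). By the second, the definition of the class $\mathfrak M(E)$ of maximal monotone operators reads

$$M\in\mathfrak M(E)\iff \varphi_M=c\ \text{ on }\operatorname{gph}M\ \text{ and }\ \varphi_M>c\ \text{ elsewhere}.\tag{2}$$

For $M\in\mathfrak M(E)$, let $\psi_M$ be the greatest lsc convex function that is at most $c$ on $\operatorname{gph}M$. One such function is $\varphi_M$. Another, for any $(u,u^*)\in\operatorname{dom}\varphi_M$, is $(z,z^*)\mapsto\langle u,z^*\rangle+\langle z,u^*\rangle-\varphi_M(u,u^*)$. Hence

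$$c\le\varphi_M\le\psi_M,\qquad \langle u,z^*\rangle+\langle z,u^*\rangle\le\varphi_M(u,u^*)+\psi_M(z,z^*).\tag{3}$$

By a *representative* of $M\in\mathfrak M(E)$ we mean any convex function $f\ge c$ that equals $c$ on $\operatorname{gph}M$. This covers $\varphi_M$, $\psi_M$ and all representatives in the narrower sense of [11]. If $m\in\operatorname{gph}M$ and $0<t<1$, the inequality $c((1-t)m+tw)\le(1-t)c(m)+tf(w)$ simplifies to $c(w)-(1-t)c(w-m)\le f(w)$. Letting $t\to0$ gives $\varphi_M\le f$, so

$$\operatorname{gph}M\subset\operatorname{dom}f\subset\operatorname{dom}\varphi_M.\tag{4}$$

Finally, $Q_M$ denotes the projection of $\operatorname{dom}\varphi_M$ on $E$. It is a convex set.

The first lemma merges two operators into one. The construction is akin to the primal–dual operator $(x,y^*)\mapsto(Sx+y^*)\times(T^{-1}y^*-x)$ of splitting theory (see [2]), whose range is $\operatorname{gph}S-\operatorname{gph}(-T)$ up to a sign and an exchange of coordinates.

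**Lemma 1.** *Let $X$ be reflexive and $S,T\in\mathfrak M(X)$. There is $M\in\mathfrak M(X\times X^*)$ such that*

$$\operatorname{dom}M=\operatorname{gph}S-\operatorname{gph}(-T),\qquad Q_M=\operatorname{dom}\varphi_S-\operatorname{dom}\widehat{\varphi_T}.$$

**Proof.** Put $E:=X\times X^*$. By reflexivity $E^*=X^*\times X$. For $p=(x,x^*)$ and $q=(y,y^*)$ in $E$, set

$$R(p,q):=\Big((x-y,\;x^*+y^*),\ \tfrac12(x^*-y^*,\;x+y)\Big).$$

Then $R:E\times E\to E\times E^*$ is a linear bijection, and

$$c(R(p,q))=\tfrac12\langle x-y,x^*-y^*\rangle+\tfrac12\langle x+y,x^*+y^*\rangle=c(p)+c(q).$$

Define $\operatorname{gph}M:=R(\operatorname{gph}S\times\operatorname{gph}T)$. The infimum in (1) splits into two, so

$$\varphi_M(R(p,q))=\varphi_S(p)+\varphi_T(q).$$

Thus the criterion (2) passes from $S$ and $T$ to $M$. Both formulas follow because the first component of $R(p,q)$ is $(x,x^*)-(y,-y^*)$. □

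The second lemma concerns one operator and is known in substance. See Rockafellar [4] and Simons [6] for interiors, Voisei [8, Lemma 3 and Th. 5] for cores and for the last inclusion, and [9] for relative interiority conditions. None of these results is used here. Our argument for the last inclusion is essentially that of [8]. For the first inclusion we replace the duality theorem used in [8] by a direct estimate. Uniform boundedness enters in the manner of Brezis and Haraux [1], and the passage from a norm minorant to a linear one is a Hahn–Banach device familiar from [7].

**Lemma 2.** *Let $E$ be a Banach space and $M\in\mathfrak M(E)$. Then*

$${}^{ic}Q_M\subset\operatorname{dom}M\subset Q_M\subset\overline{\operatorname{co}}(\operatorname{dom}M).$$

**Proof.** The middle inclusion follows from (2). For the last one, let $(u,u^*)\in\operatorname{dom}\varphi_M$, and suppose that $v^*\in E^*$ is at most $\alpha$ on $\operatorname{dom}M$. For every $t>0$,

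$$\langle u,u^*+tv^*\rangle\le\varphi_M(u,u^*+tv^*)\le\varphi_M(u,u^*)+t\alpha,$$

whence $\langle u,v^*\rangle\le\alpha$. So $u$ lies in every closed half-space containing $\operatorname{dom}M$.

For the first inclusion, let $a\in{}^{ic}Q_M$. By (1), translating $\operatorname{gph}M$ translates $\operatorname{dom}\varphi_M$ by the same vector, so we may take $a=0$. Then $L:=\mathbb R_+Q_M=\operatorname{aff}Q_M$ is a closed linear subspace. We claim that, for some $n\in\mathbb N$,

$$\psi_M(z,z^*)\ge-n\|z\|\qquad\forall(z,z^*)\in E\times E^*.\tag{5}$$

If not, choose for each $n$ a pair with $\psi_M(z_n,z_n^*)<-n\|z_n\|$. Since $\varphi_M\le\psi_M$, we have $z_n\in L$. For $(u,u^*)\in\operatorname{dom}\varphi_M$ and $n\ge\|u^*\|$, (3) gives

$$\langle u,z_n^*\rangle\le\varphi_M(u,u^*)+(\|u^*\|-n)\|z_n\|\le\varphi_M(u,u^*).$$

So $(z_n^*)$ is bounded above at each point of $Q_M$, and therefore bounded at each point of $L=-L$. By the uniform boundedness principle, $K:=\sup_n\|z_n^*|_L\|$ is finite. But then

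$$-K\|z_n\|\le\langle z_n,z_n^*\rangle\le\psi_M(z_n,z_n^*)<-n\|z_n\|,$$

which is impossible for $n\ge K$. This proves (5).

By (5), the open convex cone $U:=\{(z,t)\mid t<-n\|z\|\}$ does not meet the convex set $V:=\{(z,t)\mid \psi_M(z,z^*)\le t\text{ for some }z^*\}$. Hence some continuous linear functional on $E\times\mathbb R$ is negative on $U$ and nonnegative on $V$. As $(0,-1)\in U$, we can scale it to the form $t-\langle z,w^*\rangle$ with $w^*\in E^*$. For every $(z,z^*)\in\operatorname{gph}M$ we have $(z,\langle z,z^*\rangle)\in V$, and so $\langle z,z^*-w^*\rangle\ge0$. By maximality, $(0,w^*)\in\operatorname{gph}M$. □

**Theorem 3.** *Let $X$ be reflexive, and let $f$ and $g$ be any representatives of $S,T\in\mathfrak M(X)$, respectively. Then*

$$\begin{aligned}{}^{ic}\big(\operatorname{gph}S-\operatorname{gph}(-T)\big)&={}^{ic}\big(\operatorname{co}(\operatorname{gph}S-\operatorname{gph}(-T))\big)\\&={}^{ic}\big(\operatorname{dom}\psi_S-\operatorname{dom}\widehat{\psi_T}\big)={}^{ic}\big(\operatorname{dom}f-\operatorname{dom}\widehat g\big).\end{aligned}\tag{6}$$

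**Proof.** Take $M$ from Lemma 1 and write $Q:=Q_M$. By (4) and the convexity of $Q$, each member of (6) has the form ${}^{ic}C$ with $\operatorname{dom}M\subset C\subset Q$. We show that ${}^{ic}C={}^{ic}Q$ for every such $C$.

Let $a\in{}^{ic}C$. Then $\operatorname{aff}C$ is closed, so it contains $Q$ by Lemma 2. Thus $\operatorname{aff}C=\operatorname{aff}Q$ and $a\in{}^{ic}Q$.

Let $a\in{}^{ic}Q$. Convexity gives $\frac12(a+Q)\subset{}^{ic}Q$, so $\frac12(a+Q)\subset C\subset Q$ by Lemma 2. Thus $C$ contains the image of $Q$ under a homothety centred at $a$. Hence $\operatorname{aff}C=\operatorname{aff}Q$ and $a\in{}^{ic}C$. □

Theorem 3 contains both assertions of [11, Th. 3]. Since ${}^{ic}(\operatorname{dom}f-\operatorname{dom}\widehat g)$ is not assumed to be nonempty, it also contains Yao's solution [10, Th. 2.8] of the open problem in [11].

Lemma 1 transfers other facts about domains as well. For example, the interiority hypothesis of [11, Cor. 5] can be dropped.

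**Corollary 4.** *Under the hypotheses of Theorem 3,*

$$\operatorname{cl}\big(\operatorname{gph}S-\operatorname{gph}(-T)\big)=\overline{\operatorname{co}}\big(\operatorname{gph}S-\operatorname{gph}(-T)\big)=\operatorname{cl}\big(\operatorname{dom}f-\operatorname{dom}\widehat g\big).$$

**Proof.** Here we quote a theorem of Rockafellar [5]: on a reflexive Banach space, the domain of a maximal monotone operator has convex closure. Apply it to the operator $M$ of Lemma 1. Together with (4) and Lemma 2 it gives

$$\operatorname{dom}M\subset\operatorname{dom}f-\operatorname{dom}\widehat g\subset Q_M\subset\overline{\operatorname{co}}(\operatorname{dom}M)=\operatorname{cl}(\operatorname{dom}M).$$

It remains to take closures. □

**Comparison with the earlier proofs.** In [11] the existence step is delegated to Fenchel duality, with dual attainment, under the condition $0\in{}^{ic}(\operatorname{dom}f-\operatorname{dom}\widehat g)$. The usual proofs of that theorem need an open mapping or Krein–Šmulian argument in addition to Baire category and separation. The proof in [11] also relies on the fact that the transposed conjugate of a representative is again a representative. Yao [10] assumes the results of [11] and adds an analysis of affine hulls based on [7, Lemma 20.4].

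The proof of Theorem 3 above uses no duality theorem, no conjugate function and no quoted result on monotone operators. Its existence step is the estimate (5) followed by one separation, carried out for a single operator. The functions $f$ and $g$ enter only through the inclusions (4), so they need not be lsc, and all the equalities in (6) follow together. Reflexivity is used once, to identify the dual of $X\times X^*$.
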